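# A SHORT PROOF OF THE ASYMPTOTIC EXPANSIONS FOR CONGESTED COMMUNICATION NETWORKS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the expansions of Bonnans and Haddou for the minimum-delay routing problem. As in their work, the nominal network has positive capacities and can carry the demand only by saturating some arcs, and a small linear change of the capacities removes the congestion. The proof uses one sign argument and one Taylor formula, and needs no error bound or stability theorem. It yields the expansions of both the optimal value and the solutions, several with smaller remainders. One coefficient in the original description of the solutions is corrected.

*Key words.* Multicommodity flows, average delay, asymptotic expansions, inverse barrier, perturbation analysis.

**1. Introduction.** The subject of this paper is the routing of several commodities through a network at least average delay, the delay on an arc being its capacity divided by its residual capacity. The capacities are affine functions of a parameter $t\ge0$. At $t=0$ some arcs are saturated by every routing, so that the delay is infinite, while for small $t>0$ it is finite. The question is how the optimal delay and the optimal routings behave as $t\downarrow0$.

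Bonnans and Haddou (2000), cited below as BH, answered this question. They introduce a penalized problem in which $t$ is a variable and the delay has weight $\varepsilon$. They expand its solutions and its value in powers of $\sqrt\varepsilon$ (their Theorems 4.5 and 5.1), and then return to the parameter $t$ (their Theorem 7.4). We know of no other proof of these results. Related questions have been studied for the trajectories of general penalty methods (Auslender, Cominetti, and Haddou 1997), for the limiting derivatives of logarithmic central paths (Güler 1994), and for the analytic center of an optimal face under changes of the right-hand side (Holder, Sturm, and Zhang 2001).

We prove all three theorems, working with $t$ from the start. The key step is to show first that a suitable optimal routing lies within $O(t)$ of a fixed nominal one, in all of its coordinates. The difference quotients then have limit points, and a single Taylor formula identifies them. This removes the repeated use of Hoffman's error bound, the stability theorem of Bonnans and Launay (1991), and the two-sided estimates for an intermediate problem in Lemma 4.3 of BH. The separate arguments of their §§5–7 are replaced by substitutions.

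Several ideas are borrowed. The limit problems come from BH. So do the strong convexity estimate in Lemma 4.1, the translation of a minimizer in Lemma 4.2, and the differentiation along a ray in Lemma 5.1. Lemma 3.1 adapts a familiar device of proximity theory, the exchange of a sign-compatible vector between two optimal solutions; see Granot and Veinott (1985), Cook, Gerards, Schrijver, and Tardos (1986), and Hochbaum and Shanthikumar (1990). No result of these papers is assumed.

Section 2 states the problem, and §3 proves the $O(t)$ estimate. The expansions in $t$ are obtained in §4, and the theorems of BH in §5. Section 6 matches the statements and shows by an example that a factor 2 in problem $(T_1)$ of BH must be deleted.

NOTATIONS. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The subvector of $u$ indexed by $J$ is $u_J$. An optimization problem $(P)$ has value $v(P)$ and solution set $S(P)$. A cost function equals $+\infty$ when one of its denominators vanishes.

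**2. The minimum-delay routing problem.** The network has arcs $i\in I=\{1,\dots,p\}$, incidence matrix $A$, and capacities $\gamma+t\omega$. A routing $x=(x^0,x^1,\dots,x^K)$ consists of the residual capacities $x^0\in\mathbb R^p$ and the flows $x^k\in\mathbb R^p$ of the commodities. It must satisfy

$$x^0+\sum_{k=1}^K x^k=\gamma+t\omega,\qquad Ax^k=b^k\quad(k=1,\dots,K),\qquad x\ge0 .$$

We abbreviate the equations as $Mx=b+tw$, and write $X_t$ for the compact convex set of routings. The index $i$ always denotes an arc, and $j$ an arbitrary coordinate of $x$. The problem is

$$(PR_t)\qquad \operatorname*{Min}_{x\in X_t}\ f_t(x):=\sum_{i\in I}\frac{\gamma_i+t\omega_i}{x_i^0}.$$

The following assumptions, which are those of BH, hold throughout:

(A1) the capacities $\gamma_i$ are positive and $X_0\neq\emptyset$;

(A2) the set $J:=\{i\in I: x^0_i=0\text{ for all }x\in X_0\}$ of congested arcs is nonempty;

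(A3) for all small $t>0$, some $x\in X_t$ has $x^0>0$.

No sign condition on $\omega$ is needed. Put $N:=I\setminus J$, and consider the delay on these arcs and its nominal minimization:

$$g_t(x):=\sum_{i\in N}\frac{\gamma_i+t\omega_i}{x_i^0},\qquad\qquad (R)\quad\operatorname*{Min}_{x\in X_0}\ g_0(x).$$

Averaging routings gives a point of $X_0$ with $x^0_N>0$. Hence $v(R)$ is finite, and it is attained by lower semicontinuity. We fix any $x^*\in S(R)$, called a *partial center* in BH, and set $y:=(x^*)^0$. Thus $y_J=0$ and $y_N>0$.

For small $t>0$, the set $S(PR_t)$ is likewise nonempty, compact, and convex. By strict convexity, all of its points have the same component $x^0$. Let $x(t)$ be its point nearest to $x^*$, and put

$$d(t):=\frac{x(t)-x^*}{t},\qquad D:=\{d:\ Md=w,\ \ d_j\ge0\text{ whenever }x^*_j=0\}.$$

Then $d(t)\in D$ and $d^0_J(t)>0$. Conversely, $x^*+td\in X_t$ for $d\in D$ and small $t>0$, uniformly for bounded $d$.

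**3. A preliminary estimate.** If $x(t)$ were too far from $x^*$, the two routings could be moved toward each other without changing the residual capacities of the congested arcs. The proof below shows that this is impossible.

LEMMA 3.1. *The vectors $d(t)$ remain bounded as $t\downarrow0$.*

PROOF. Suppose not, and put $\rho:=\|x(t)-x^*\|$. Along some sequence $t\downarrow0$ we have $t=o(\rho)$, and $(x(t)-x^*)/\rho$ tends to a unit vector $h$. Note that $Mh=\lim tw/\rho=0$. Far enough along the sequence, $h_j<0$ implies $x_j^*>x_j(t)\ge0$, and $h_j>0$ implies $x_j(t)>x^*_j\ge0$. So for each such $t$ and all small $s>0$,

$$x^*+sh\in X_0\qquad\text{and}\qquad x(t)-sh\in X_t .$$

The first inclusion gives $h^0_J=0$. By optimality, $g_0(x^*+sh)$ and $f_t(x(t)-sh)$ have nonnegative derivatives at $s=0$. Adding these derivatives, we find

$$\sum_{i\in N}\left[\frac{\gamma_i+t\omega_i}{x^0_i(t)^2}-\frac{\gamma_i}{y_i^2}\right]h^0_i\ \ge\ 0. \tag{3.1}$$

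The bracket has the sign of

$$y_i\sqrt{1+t\omega_i/\gamma_i}-x^0_i(t)=-\rho h^0_i+o(\rho).$$

Every term of (3.1) with $h^0_i\ne0$ is therefore eventually negative, which forces $h^0=0$. But then $x(t)-sh$ also solves $(PR_t)$. For small $s>0$ it is strictly nearer to $x^*$ than $x(t)$ is, because $\langle x(t)-x^*,h\rangle=\rho+o(\rho)>0$. This contradicts the choice of $x(t)$. □

**4. Asymptotic expansion of the solutions and of the delay.** For $d\in D$ with $d^0_J>0$, Taylor's formula on the arcs of $N$ gives, uniformly for bounded $d$,

$$f_t(x^*+td)=\frac{\Phi_1(d)}{t}+\Omega(d)+g_t(x^*)+t\,\Phi_2(d)+t^2\,\Phi_3(d)+O(t^3), \tag{4.1}$$

where

$$\Phi_1(d):=\sum_{i\in J}\frac{\gamma_i}{d^0_i},\qquad \Omega(d):=\sum_{i\in J}\frac{\omega_i}{d^0_i},$$

$$\Phi_2(d):=-\sum_{i\in N}\frac{\gamma_id^0_i}{y_i^2},\qquad \Phi_3(d):=\sum_{i\in N}\left(\frac{\gamma_i(d^0_i)^2}{y_i^3}-\frac{\omega_id^0_i}{y_i^2}\right).$$

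The first two terms of (4.1) are the exact contribution of the arcs of $J$. We minimize the three convex functions $\Phi_1,\Phi_2,\Phi_3$ in turn:

$$S_1:=\operatorname*{argmin}_D\Phi_1,\qquad S_2:=\operatorname*{argmin}_{S_1}\Phi_2,\qquad S_3:=\operatorname*{argmin}_{S_2}\Phi_3 .$$

These sets are convex, and the next two proofs show that they are nonempty. The number $\alpha:=\inf_D\Phi_1$ is finite, since $\Phi_1(d(t))$ is. By strict convexity, $d^0_J$ is constant on $S_1$, and $d^0$ is constant on $S_3$.

LEMMA 4.1. *Every limit point of $d(t)$ as $t\downarrow0$ lies in $S_1$. Moreover, for $e\in S_1$,*

$$d^0_J(t)=e^0_J+O(t)\qquad\text{and}\qquad\Phi_1(d(t))=\alpha+O(t^2).$$

PROOF. Fix $e\in D$ with $e^0_J>0$. For small $t$ we have $f_t(x(t))\le f_t(x^*+te)$. By (4.1) and Lemma 3.1,

$$\Phi_1(d(t))-\Phi_1(e)\le t\,[\Omega(e)-\Omega(d(t))]+O(t^2). \tag{4.2}$$

Since $|\Omega|\le C\Phi_1$ with $C:=\max_i|\omega_i|/\gamma_i$, this implies $(1-Ct)\Phi_1(d(t))\le\Phi_1(e)+O(t)$. As $e$ is arbitrary, $\limsup\Phi_1(d(t))\le\alpha$. The first assertion follows by lower semicontinuity, and in particular $S_1\ne\emptyset$.

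Now take $e\in S_1$. By the first assertion, $r:=\|d^0_J(t)-e^0_J\|\to0$. As functions of $d^0_J$ near $e^0_J>0$, $\Omega$ is Lipschitz and $\Phi_1$ has a positive definite Hessian. Also $\langle\nabla\Phi_1(e),d(t)-e\rangle\ge0$, by optimality of $e$. Together with (4.2), this gives constants $\kappa,L>0$ such that

$$\kappa r^2\le\Phi_1(d(t))-\alpha\le L(tr+t^2).$$

Hence $r=O(t)$, and the middle term is $O(t^2)$. □

LEMMA 4.2. *As $t\downarrow0$, $d(t)$ converges to the element $\delta$ of least norm in $S_3$.*

PROOF. Let $d(t)\to\bar d$ along a sequence $t\downarrow0$, so that $\bar d\in S_1$. Take $e\in S_1$, and put

$$h:=\tfrac12(e-\bar d),\qquad m:=\bar d+h=\tfrac12(\bar d+e).$$

Then $Mh=0$ and $h^0_J=0$. If $x^*_j=0$ and $h_j<0$, we have $\bar d_j>e_j\ge0$, and so $d_j(t)+h_j\to m_j>0$. It follows that eventually $d(t)+h\in D$ and $x(t)+th\in X_t$. Apply (4.1) to $d(t)+h$ and to $d(t)$. The first three terms cancel exactly, leaving

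$$0\le f_t(x(t)+th)-f_t(x(t))=t\,\Phi_2(h)+t^2\,[\Phi_3(m)-\Phi_3(\bar d)]+o(t^2). \tag{4.3}$$

We use this comparison three times.

(a) For every $e\in S_1$, (4.3) gives $\Phi_2(h)\ge0$. Since $\Phi_2$ is linear, $\bar d\in S_2$.

(b) For $e\in S_2$ we now have $\Phi_2(h)=0$, so (4.3) gives $\Phi_3(m)\ge\Phi_3(\bar d)$. By convexity, $\Phi_3(e)\ge\Phi_3(\bar d)$. Thus $\bar d\in S_3$.

(c) For $e\in S_3$ we now have $h^0=0$, so $x(t)+th$ solves $(PR_t)$. The choice of $x(t)$ gives $\|d(t)+h\|\ge\|d(t)\|$, whence $\|m\|\ge\|\bar d\|$. By convexity, $\|e\|\ge\|\bar d\|$.

A convex set has at most one element of least norm. The bounded family $d(t)$ therefore has a single limit point. □

The two lemmas combine into the main result. Note that $\alpha=\Phi_1(\delta)>0$, and set $\beta:=v(R)+\Omega(\delta)$.

THEOREM 4.3. *Under* (A1)–(A3), *as $t\downarrow0$,*

$$x(t)=x^*+t\delta+o(t),\qquad x^0_J(t)=t\delta^0_J+O(t^2),\qquad v(PR_t)=\frac\alpha t+\beta+O(t).$$

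PROOF. The first two formulas restate Lemmas 4.2 and 4.1. For the third, put $d=d(t)$ in (4.1), and use $\Phi_1(d(t))=\alpha+O(t^2)$, $\Omega(d(t))=\Omega(\delta)+O(t)$, and $g_t(x^*)=v(R)+O(t)$. □

**5. Asymptotic expansions for the penalized problem.** We turn to the problem

$$(P_\varepsilon)\qquad\operatorname*{Min}_{x,t}\ \{t+\varepsilon f_t(x):\ t\ge0,\ x\in X_t\}.$$

If $(x_\varepsilon,t_\varepsilon)$ is a solution, then $x_\varepsilon$ solves $(PR_{t_\varepsilon})$. So it only remains to locate $t_\varepsilon$.

LEMMA 5.1. *For small $\varepsilon>0$ the set $S(P_\varepsilon)$ is nonempty, and $t_\varepsilon=\sqrt{\alpha\varepsilon}+O(\varepsilon^{3/2})$ uniformly over this set.*

PROOF. The cost is at least $t$, while the choice $t=\sqrt\varepsilon$ gives $v(P_\varepsilon)=O(\sqrt\varepsilon)$ by Theorem 4.3. We may thus restrict the problem to a compact set on which $t=O(\sqrt\varepsilon)$. There the cost is lower semicontinuous and attains its minimum.

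Let $t=t_\varepsilon$, which is positive by (A2), and let $d=d(t)$. The pair $(x^*+sd,s)$ is feasible for all $s$ near $t$, and optimal for $s=t$. Its cost is

$$s+\varepsilon\left[\frac{\Phi_1(d)}s+\Omega(d)+g_s(x^*+sd)\right].$$

The derivative of this cost vanishes at $s=t$, and that of $g_s(x^*+sd)$ is $O(1)$ by Lemma 3.1. With Lemma 4.1 we obtain

$$1=\frac{\varepsilon\,\Phi_1(d)}{t^2}+O(\varepsilon)=\frac{\varepsilon\alpha}{t^2}+O(\varepsilon).$$

Hence $t^2=\alpha\varepsilon(1+O(\varepsilon))$. □

BH express their coefficients through three problems, which in our notation are

$$(U)\qquad\operatorname*{Min}_{d,\tau}\ \{\tau+\Phi_1(d):\ Md=\tau w,\ \ \tau\ge0,\ \ d_j\ge0\text{ whenever }x^*_j=0\},$$

$$(T)\qquad\operatorname*{Min}_d\ \{\Phi_2(d):\ (d,\tau^*)\in S(U)\},$$

$$(T_1)\qquad\operatorname*{Min}_d\ \left\{\sum_{i\in N}\frac{\gamma_i(d^0_i)^2}{y_i^3}-\sum_{i\in N}\frac{\tau^*\omega_id^0_i}{y_i^2}:\ d\in S(T)\right\}.$$

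Here $\tau^*$ is the optimal $\tau$ in $(U)$. In BH the first sum of $(T_1)$ carries a factor 2, which we have deleted (see §6).

These problems are rescalings of those of §4. If $(d,0)$ is feasible for $(U)$, then $x^*+sd\in X_0$ for small $s>0$, so $d^0_J=0$ and the cost is infinite. Every other feasible point has the form $(\tau e,\tau)$ with $\tau>0$ and $e\in D$, and costs $\tau+\Phi_1(e)/\tau$. Consequently

$$\tau^*=\sqrt\alpha,\qquad v(U)=2\sqrt\alpha,\qquad S(U)=(\tau^*S_1)\times\{\tau^*\}.$$

At $d=\tau^*e$, the costs of $(T)$ and $(T_1)$ are $\tau^*\Phi_2(e)$ and $(\tau^*)^2\Phi_3(e)$. So $S(T)=\tau^*S_2$ and $S(T_1)=\tau^*S_3$. The element of least norm in $S(T_1)$ is $d^*:=\tau^*\delta$, every element of $S(T_1)$ has $d^0=(d^*)^0$, and

$$\alpha=\tau^*(v(U)-\tau^*),\qquad\beta=v(R)+\sum_{i\in J}\frac{\tau^*\omega_i}{(d^*)^0_i}. \tag{5.1}$$

We can now give the results in the form in which BH state them.

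THEOREM 5.2. *Assume* (A1)–(A3), *and let $(x_\varepsilon,t_\varepsilon)\in S(P_\varepsilon)$ be arbitrary.*

(i) *As $\varepsilon\downarrow0$,*

$$t_\varepsilon=\tau^*\sqrt\varepsilon+O(\varepsilon^{3/2}),$$

$$(x_\varepsilon)^0_J=\sqrt\varepsilon\,(d^*)^0_J+O(\varepsilon),\qquad (x_\varepsilon)^0_N=(x^*)^0_N+\sqrt\varepsilon\,(d^*)^0_N+o(\sqrt\varepsilon).$$

*If $x_\varepsilon$ is the solution of $(PR_{t_\varepsilon})$ nearest to $x^*$, then $x_\varepsilon=x^*+\sqrt\varepsilon\,d^*+o(\sqrt\varepsilon)$.*

(ii) *As $\varepsilon\downarrow0$,*

$$v(P_\varepsilon)=\sqrt\varepsilon\,v(U)+\varepsilon\left(v(R)+\sum_{i\in J}\frac{\tau^*\omega_i}{(d^*)^0_i}\right)+O(\varepsilon^{3/2}).$$

(iii) *As $t\downarrow0$,*

$$v(PR_t)=\frac{\tau^*(v(U)-\tau^*)}{t}+v(R)+\sum_{i\in J}\frac{\tau^*\omega_i}{(d^*)^0_i}+O(t).$$

(iv) *For small $t>0$ and $\varepsilon=(t/\tau^*)^2$, define $\tilde x$ by $\tilde x^0=x^0_\varepsilon+(t-t_\varepsilon)\omega$ and $\tilde x^k=x^k_\varepsilon$ for $k\ge1$. Then $\tilde x$ is feasible for $(PR_t)$, and $f_t(\tilde x)=v(PR_t)+O(t)$.*

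PROOF. Part (iii) is Theorem 4.3 with (5.1). Since $x^0_\varepsilon=x^0(t_\varepsilon)$, part (i) follows on substituting Lemma 5.1 into Theorem 4.3. The same substitution proves (ii):

$$v(P_\varepsilon)=t_\varepsilon+\varepsilon\left(\frac{\alpha}{t_\varepsilon}+\beta+O(t_\varepsilon)\right)=2\sqrt{\alpha\varepsilon}+\varepsilon\beta+O(\varepsilon^{3/2}).$$

In (iv), $M\tilde x=b+tw$ by construction, and $t-t_\varepsilon=O(t^3)$ by Lemma 5.1. By (i), each component of $x^0_\varepsilon$ is at least a fixed positive multiple of $t$. Passing from $(x_\varepsilon,t_\varepsilon)$ to $(\tilde x,t)$ therefore multiplies each capacity and each residual capacity by $1+O(t^2)$. Thus $\tilde x^0>0$, and

$$f_t(\tilde x)=(1+O(t^2))\,v(PR_{t_\varepsilon})=\frac\alpha t+\beta+O(t)=v(PR_t)+O(t).\qquad\square$$

**6. Conclusion.** Parts (iii) and (iv) of Theorem 5.2 are Theorem 7.4 of BH, with $O(t)$ in place of $o(1)$. Part (ii) is their Theorem 5.1, with $O(\varepsilon^{3/2})$ in place of $o(\varepsilon)$. These statements involve $d^*$ only through $(d^*)^0_J$, which is determined by $(U)$, so the change in $(T_1)$ does not affect them.

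Part (i) is their Theorem 4.5, with the corrected $(T_1)$ and with $O(\varepsilon^{3/2})$ in place of $o(\varepsilon)$ for $t_\varepsilon$. It also contains their Lemma 6.2. That lemma measures distances on the flows alone, which makes no difference because $x^0$ is constant on $S(PR_t)$ and $d^0$ is constant on $S(T_1)$.

The following example shows that the correction is necessary. Send one unit of flow through two parallel arcs 1 and 2, followed by a single arc 3, with $\gamma=(1,1,1)$ and $\omega=(3,1,1)$. Then $J=\{3\}$, $y=(\frac12,\frac12,0)$, and $\tau^*=1$. For small $t$, the solution of $(PR_t)$ is determined by

$$x^0_1+x^0_2=1+4t,\qquad\frac{x^0_1}{x^0_2}=\sqrt{\frac{1+3t}{1+t}},$$

so that

$$(x^0_1,x^0_2)=(\tfrac12,\tfrac12)+t\,(\tfrac94,\tfrac74)+O(t^2).$$

With a factor $\theta$ in front of its first sum, $(T_1)$ becomes

$$\operatorname{Min}\ \left\{8\theta\left[(d^0_1)^2+(d^0_2)^2\right]-12d^0_1-4d^0_2:\ d^0_1+d^0_2=4\right\}.$$

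For $\theta=1$ the solution is $(\frac94,\frac74)$, as it should be. For $\theta=2$ it is $(\frac{17}8,\frac{15}8)$. The extra factor comes from the Taylor expansion of $1/u$ in Lemmas 4.3 and 4.4 of BH, where the second-order coefficient is written as $2/u^3$ instead of $1/u^3$.
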